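\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\hp}{\hat\partial}
\newcommand{\ws}{\xrightarrow{*}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}

\begin{document}
\title[Directional Subdifferentials without Flatness]{Directional Subdifferentials of the Value Function without Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

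\begin{abstract}
Mao and Ye recently stated upper estimates for the directional subdifferentials of the value function in Asplund spaces under a condition called directional $V$-flatness. We show that their limiting estimate fails for a nonlinear program in two variables with Lipschitzian gradients. We then prove limiting and singular estimates for Lipschitzian data in Asplund spaces that use only critical directions and require no flatness, Hadamard differentiability or solvability of the perturbed problems. They sharpen the known estimates even in finite dimensions. For subsmooth problems with a reflexive decision space, inner calmness yields the formula of Mao and Ye restricted to the critical cone. We also obtain an exact formula under a sharp rate condition on the solutions.
\end{abstract}
\maketitle

\section{Introduction}

Let $X,Y,Z$ be Asplund spaces, let $f:X\times Y\to\R$ and $P:X\times Y\to Z$ be locally Lipschitzian, and let $\Lambda\subset Z$ be closed. We study the family of problems
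\begin{equation}\label{eq:problem}
\min_{y\in Y}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Lambda .
\end{equation}
The feasible set, optimal value and solution set at the parameter $x$ are denoted by $\Gamma(x)$, $V(x)$ and $S(x)$.

Multiplier estimates for the subgradients of $V$ are basic tools in sensitivity analysis and bilevel programming; see \cite{BS,Thi,MNY,HLM}. The directional constructions of Ginchev and Mordukhovich \cite{GM} and Gfrerer \cite{Gf} retain only the subgradients that arise when $x$ tends to $\bar x$ from a given direction $u$. In finite dimensions they were estimated for $V$ by Benko, Gfrerer and Outrata \cite{BGO} and by Bai and Ye \cite{BY}. Those estimates involve directions $(u,v)$ and, when the solutions move faster than the parameter, horizon directions $(0,v)$ with $\|v\|=1$. Their proofs use compactness of the unit sphere. The Banach space estimates of Long, Wang and Yang \cite{LWY} assume instead that the difference quotients of solutions are bounded or convergent.

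The closest work is that of Mao and Ye \cite{MY}. Write $\partial^1V=\partial V$ and $\partial^0V=\partial^\infty V$. For $\bar w=(\bar x,\bar y)$, $h=(u,v)$ and $\lambda\in\{0,1\}$, put
\begin{multline*}
R^\lambda(\bar y;v):=\big\{x^*\mid (x^*,0)\in\lambda\,\partial f(\bar w;h)+\partial\la z^*,P\ra(\bar w;h)\\
\text{for some }z^*\in N(P(\bar w);\Lambda;P'_H(\bar w;h))\big\},
\end{multline*}
where the term with $f$ is absent if $\lambda=0$. Their main result \cite[Theorem~3.18]{MY} asserts that
\begin{equation}\label{eq:MY}
\partial^\lambda V(\bar x;u)\subset\bigcup_{(\bar y,v)}R^\lambda(\bar y;v),\qquad\lambda\in\{0,1\}.
\end{equation}
The union is over the pairs supplied by directional $V$-flatness. The other assumptions are directional restricted inf-compactness, directional metric subregularity, and the Hadamard differentiability and weak* strict Lipschitz property of $P$. The restriction of $v$ to the critical cone, known in finite dimensions, is not obtained there \cite[Remark~3.19]{MY}.

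Example~\ref{ex:counter} shows that these assumptions do not imply \eqref{eq:MY}. An improvement must therefore either admit further directions or use some structure of the problem. We do both.

Theorem~\ref{thm:general} treats arbitrary Lipschitzian data. It removes flatness and Hadamard differentiability, weakens inf-compactness to a condition on approximate solutions, and uses only critical directions. The weak* strict Lipschitz property is needed only for scalarization. The price is a larger class of directions, both in the estimate and in the subregularity assumption, and none of these directions can be omitted (Example~\ref{ex:types}). In finite dimensions the theorem sharpens the horizon term of \cite{BY} (Example~\ref{ex:sharper}).

Theorem~\ref{thm:subsmooth} treats subsmooth problems, which include convex problems and $C^1$ conic programs with subregular constraints. For reflexive $Y$ it gives \eqref{eq:MY}, with $v$ in the critical cone, as soon as the difference quotients of solutions are bounded. Under a rate condition that needs neither flatness nor norm compactness, it computes $\partial V(\bar x;u)$ exactly. The rate is sharp for every concave modulus of continuity of the derivatives. For $C^2$ programs with polyhedral $\Lambda$, Theorem~\ref{thm:C2} gives an estimate at the borderline rate as well.

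Section~2 contains the definitions and the calculus that we need. Section~3 contains the counterexample and the estimates.

\section*{Notation}
The closed unit ball of a space is $B$, the indicator function of a set $A$ is $\iota_A$, and $\ws$ denotes weak* convergence. Products carry the sum norm. We write $w=(x,y)\in W:=X\times Y$ and
\[
G:=P^{-1}(\Lambda),\qquad F:=f+\iota_G .
\]
A point $\bar x$ with $V(\bar x)$ finite and a direction $u\in X$ are fixed. Whenever $\bar y\in S(\bar x)$ is given, $\bar w:=(\bar x,\bar y)$ and $\bar z:=P(\bar w)$.

\section{Preliminaries}

We refer to \cite{Mor} for variational analysis in Asplund spaces.

\subsection{Directional subdifferentials and normal cones}
Let $\varphi$ be an extended-real-valued function on an Asplund space $E$, finite at $e$. The set $\hp_\varepsilon\varphi(e)$ consists of all $e^*$ with
\[
\liminf_{e'\to e}\frac{\varphi(e')-\varphi(e)-\la e^*,e'-e\ra}{\|e'-e\|}\ge-\varepsilon .
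\]
We put $\hp:=\hp_0$ and $\hat N(e;A):=\hp\iota_A(e)$. For $\lambda\in\{0,1\}$, the set $\partial^\lambda\varphi(e;h)$ consists of all $e^*$ for which there are $t_k\downarrow0$, $\varepsilon_k\downarrow0$ and $e_k$ with
\begin{equation}\label{eq:def}
\frac{e_k-e}{t_k}\to h,\qquad\varphi(e_k)\to\varphi(e),\qquad\lambda_k\hp_{\varepsilon_k}\varphi(e_k)\ni e_k^*\ws e^* .
\end{equation}
Here $\lambda_k\equiv1$ if $\lambda=1$, and $1\ge\lambda_k\downarrow0$ if $\lambda=0$. These sets are the directional limiting subdifferential $\partial\varphi(e;h)$ and the directional singular subdifferential $\partial^\infty\varphi(e;h)$. The directional normal cone is $N(e;A;h):=\partial\iota_A(e;h)$. The direction is omitted when it is $0$.

A directional neighborhood of $e$ in the direction $h$ is a set
\[
e+\big\{a\in\varepsilon B\mid\big\|\,\|h\|a-\|a\|h\,\big\|\le\delta\|a\|\|h\|\big\},\qquad\varepsilon,\delta>0 .
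\]
The constraint is \emph{subregular at $\bar w$} (\emph{in the direction $h$}) if, for some $\kappa>0$,
\begin{equation}\label{eq:EB}
\dist(w,G)\le\kappa\dist(P(w),\Lambda)
\end{equation}
on a (directional) neighborhood of $\bar w$. The Hadamard derivative $P'_H(\bar w;h)$ is the limit of $(P(\bar w+th')-P(\bar w))/t$ as $t\downarrow0$ and $h'\to h$. The mapping $P$ is \emph{weak* strictly Lipschitzian} at $\bar w$ if
\[
\la z_k^*,P(w_k+\tau_kh)-P(w_k)\ra/\tau_k\to0
\]
whenever $h\in W$, $w_k\to\bar w$, $\tau_k\downarrow0$ and $z_k^*\ws0$.

We call $(t_k,x_k)$ a \emph{$u$-sequence} if $t_k\downarrow0$ and $(x_k-\bar x)/t_k\to u$. We put
\[
V'_-:=\liminf_{t\downarrow0,\,u'\to u}\frac{V(\bar x+tu')-V(\bar x)}t,\qquad
V'_+:=\limsup_{t\downarrow0,\,u'\to u}\frac{V(\bar x+tu')-V(\bar x)}t .
\]
These numbers agree with the Dini derivatives used in \cite{BY,MY} when $V$ is Lipschitzian in the direction $u$.

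\begin{definition}
Let $\bar y\in S(\bar x)$. A pair $(\bar y,v)$ with $v\in Y$ is \emph{qualified} if, at $\bar w$, the mapping $P$ is weak* strictly Lipschitzian and Hadamard differentiable in the direction $(u,v)$, and the constraint is subregular in that direction.

We write $v\in C(\bar y)$ if there are $t_k\downarrow0$ and $w_k\in G$ with $(w_k-\bar w)/t_k\to(u,v)$ and
\begin{equation}\label{eq:crit}
\limsup_{k\to\infty}\frac{f(w_k)-f(\bar w)}{t_k}\le V'_+ .
\end{equation}
\end{definition}

Qualification is what \cite[Theorem~3.18]{MY} requires of the constraint. Since $f(w_k)\ge V(x_k)$, the lower limit of the quotients in \eqref{eq:crit} is at least $V'_-$. Hence, for a qualified pair, $v\in C(\bar y)$ implies that $v$ lies in the critical cone of \cite{BY,MY} formed with $V'_\pm$.

We shall also use the sets
\begin{align*}
M^\lambda(\bar y)&:=\{x^*\mid(x^*,0)\in\hp(\lambda f+\iota_G)(\bar w)\},\\
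M^1(\bar y;u)&:=\{x^*\in M^1(\bar y)\mid\la x^*,u\ra\ge\la\xi,u\ra\text{ for all }\xi\in M^1(\bar y)\},\\
M^0(\bar y;u)&:=\{x^*\in M^0(\bar y)\mid\la x^*,u\ra=0\}.
\end{align*}

\subsection{Extended directions}
For $e_k\in E$ and $e\in E^{**}$, write $e_k\rightharpoonup e$ if $\la e^*,e_k\ra\to\la e,e^*\ra$ for all $e^*\in E^*$. Every bounded sequence in an Asplund space has a subsequence converging in this sense, because its closed linear span has a separable dual.

\begin{definition}
A sequence $(t_k,w_k)$ is an \emph{approach to $\bar w$ of type} $(\alpha,v)\in[0,1]\times Y^{**}$ if $(t_k,x_k)$ is a $u$-sequence, $y_k\to\bar y$, and
\begin{equation}\label{eq:type}
\frac{t_k}{s_k}\to\alpha,\qquad\frac{y_k-\bar y}{s_k}\rightharpoonup v,\qquad\text{where }s_k:=t_k+\|y_k-\bar y\| .
\end{equation}
We define the following objects.
\begin{itemize}
\item For locally Lipschitzian $\varphi$, the set $\partial\varphi(\bar w;u|\alpha,v)$ consists of the weak* limits of $a_k^*\in\hp\varphi(w_k)$ along approaches of type $(\alpha,v)$.
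\item The set $D^*P(\bar w;u|\alpha,v)(z^*)$ consists of the weak* limits of $b_k^*\in\hp\la\zeta_k^*,P\ra(w_k)$ along such approaches, where $\zeta_k^*\ws z^*$.
\item For $d\in Z^{**}$, the set $N_\sigma(\bar z;\Lambda;d)$ consists of the weak* limits of $z_k^*\in\hat N(z_k;\Lambda)$, where $z_k\in\Lambda$ and $(z_k-\bar z)/\tau_k\rightharpoonup d$ for some positive $\tau_k\to0$.
\end{itemize}
The constraint is \emph{subregular for the type $(\alpha,v)$} if, for each approach of this type, there is $\kappa$ such that \eqref{eq:EB} holds at $w_k$ for all large $k$.

A triple $(\alpha,v,d)$ is \emph{critical}, written $(\alpha,v,d)\in\mathcal C(\bar y)$, if some approach of type $(\alpha,v)$ lies in $G$ and satisfies both \eqref{eq:crit} and $(P(w_k)-\bar z)/s_k\rightharpoonup d$.
\end{definition}

Passing to a subsequence, or moving $w_k$ by $o(t_k)$, does not change the type. Subregularity at $\bar w$ implies subregularity for every type. The parameter still comes from the direction $u$ when $\alpha=0$, which distinguishes these types from the horizon directions of \cite{BGO,BY}.

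\subsection{Calculus along a sequence}
Bounded sequences in the dual of an Asplund space have weak* convergent subsequences. We also use the \emph{fuzzy sum rule} \cite[Theorem~2.33]{Mor}. Let $\varphi_0$ be lower semicontinuous and $\varphi_1,\dots,\varphi_n$ Lipschitzian near $e$, and let $e^*\in\hp_\varepsilon(\sum_i\varphi_i)(e)$. Then, for every tolerance $\delta>0$, there are $e_i\in e+\delta B$ and $e_i^*\in\hp\varphi_i(e_i)$ with
\[
|\varphi_i(e_i)-\varphi_i(e)|\le\delta,\qquad\Big\|e^*-\sum_ie_i^*\Big\|\le\varepsilon+\delta .
\]
The first lemma is a local form of the subdifferential variational principle \cite[Theorem~2.28]{Mor}.

\begin{lemma}\label{lem:ekeland}
Let $r,\varepsilon>0$. Suppose that $\varphi$ is finite at $e_0$ and lower semicontinuous on $e_0+rB$, and that
\[
\varphi(e)\ge\varphi(e_0)+\la e^*,e-e_0\ra-\varepsilon r\qquad\text{for all }e\in e_0+rB .
\]
Then there is $e$ such that $\|e-e_0\|<r$, $|\varphi(e)-\varphi(e_0)|\le(\|e^*\|+2\varepsilon)r$ and $\dist(e^*,\hp\varphi(e))<3\varepsilon$.
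\end{lemma}

\begin{proof}
Put $\psi:=\varphi-e^*$. Ekeland's principle gives $e_1\in e_0+(r/2)B$ that minimizes $\psi+2\varepsilon\|\cdot-e_1\|$ on $e_0+rB$ and satisfies $\psi(e_0)-\varepsilon r\le\psi(e_1)\le\psi(e_0)$. Thus $e^*\in\hp_{2\varepsilon}\varphi(e_1)$. Now apply the fuzzy sum rule to $\varphi+0$ with a small tolerance.
\end{proof}

The next proof follows the penalization argument of \cite[Theorem~3.1]{BGO} and the scalarization argument of \cite[Theorem~3.28]{Mor}; see also \cite[Theorems~2.6 and~2.8]{MY}. We do not ask any difference quotient to converge.

\begin{lemma}\label{lem:mult}
Let $G\ni w_k\to w_0$, $1\ge t_k\downarrow0$, $(0,1]\ni\lambda_k\to\lambda$, and $\lambda_k\hp F(w_k)\ni w_k^*\ws w^*$. Suppose that \eqref{eq:EB} holds on a neighborhood of each $w_k$ with the same $\kappa$. Then, along a subsequence, there are $w_k',w_k''\in w_k+t_k^2B$, points $z_k\in\Lambda\cap(P(w_k)+t_k^2B)$ and functionals $\zeta_k^*\ws z^*$ such that
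\[
\hp f(w_k')\ni a_k^*\ws a^*,\quad\hp\la\zeta_k^*,P\ra(w_k'')\ni b_k^*\ws b^*,\quad\hat N(z_k;\Lambda)\ni z_k^*\ws z^*,
\]
and $w^*=\lambda a^*+b^*$. Moreover,
\[
\|z^*\|\le\kappa m,\qquad m:=\ell+1+\sup_k\|w_k^*\|,
\]
where $\ell$ is a Lipschitz constant of $f$ near $w_0$. If $P$ is weak* strictly Lipschitzian at $w_0$, one can take $\zeta_k^*=z^*$.
\end{lemma}

\begin{proof}
The point $w_k$ is a local minimizer on $G$ of $\phi_k:=\lambda_kf-w_k^*+t_k\|\cdot-w_k\|$, and $\phi_k$ has Lipschitz constant $m$ near $w_0$. For large $k$, it is therefore a local minimizer of $\phi_k+m\dist(\cdot,G)$. By \eqref{eq:EB}, the triple $(w_k,P(w_k),P(w_k))$ locally minimizes
\[
(w,z',z)\mapsto\phi_k(w)+\kappa m\|z'-z\|+\iota_{\gph P\times\Lambda}(w,z',z).
\]
Apply the fuzzy sum rule with tolerance $t_k^2/2$. We obtain $a_k^*\in\hp f(w_k')$, $q_k^*\in\kappa mB$, $z_k^*\in\hat N(z_k;\Lambda)$ and $(b_k^*,-\zeta_k^*)\in\hat N((w_k'',P(w_k''));\gph P)$ with
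\[
\|\lambda_ka_k^*+b_k^*-w_k^*\|\to0,\qquad\|\zeta_k^*-q_k^*\|\to0,\qquad\|z_k^*-q_k^*\|\to0 .
\]
Since $P$ is locally Lipschitzian, $b_k^*\in\hp\la\zeta_k^*,P\ra(w_k'')$. All these functionals are bounded, and passing to weak* convergent subsequences proves everything but the last assertion.

For that assertion, apply the fuzzy sum rule with the same tolerance to $\la z^*,P\ra+\la\zeta_k^*-z^*,P\ra$. This gives $\|b_k^*-\tilde b_k^*-c_k^*\|\to0$, where $\tilde b_k^*$ is a Fr\'echet subgradient of $\la z^*,P\ra$ at a point of $w_k+t_k^2B$, and $c_k^*\in\hp\la\zeta_k^*-z^*,P\ra(\tilde w_k)$ with $\tilde w_k\to w_0$. Given $h\in W$, choose $\tau_k\downarrow0$ such that
\[
\la c_k^*,h\ra\le\la\zeta_k^*-z^*,P(\tilde w_k+\tau_kh)-P(\tilde w_k)\ra/\tau_k+1/k .
\]
The right-hand side tends to $0$. The same applies to $-h$, so $c_k^*\ws0$ and $\tilde b_k^*\ws b^*$.
\end{proof}

We deduce two criteria for membership in the sets in \eqref{eq:MY}.

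\begin{proposition}\label{prop:R}
Let $(\bar y,v)$ be qualified and $\lambda\in\{0,1\}$. Let $t_k\downarrow0$, $w_k\in G$ and $(w_k-\bar w)/t_k\to(u,v)$. Each of the following conditions implies $x^*\in R^\lambda(\bar y;v)$.
\begin{itemize}
\item[\rm(i)] There are $(0,1]\ni\lambda_k\to\lambda$, $x_k^*\ws x^*$, $0<r_k=o(t_k)$ and $0<\gamma_k\to0$ such that
\[
\lambda_kF(w)\ge\lambda_kF(w_k)+\la x_k^*,x-x_k\ra-\gamma_kr_k\qquad\text{for all }w\in w_k+r_kB .
\]
\item[\rm(ii)] $x^*\in M^\lambda(\bar y)$ and $\lambda(f(w_k)-f(\bar w))\le t_k\la x^*,u\ra+o(t_k)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Lemma~\ref{lem:ekeland} gives $\tilde w_k=w_k+o(t_k)$ in $G$ and elements of $\lambda_k\hp F(\tilde w_k)$ that converge weak* to $(x^*,0)$. For large $k$, the point $\tilde w_k$ is interior to the directional neighborhood on which \eqref{eq:EB} holds. Apply Lemma~\ref{lem:mult} with $\zeta_k^*=z^*$. The points $w_k'$ and $w_k''$ have the form $\bar w+t_k(u,v)+o(t_k)$, and $(z_k-\bar z)/t_k\to P'_H(\bar w;(u,v))$. Hence $x^*\in R^\lambda(\bar y;v)$.

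(ii) Replacing $f$ by $\lambda f$, we may assume $\lambda=1$. Uniformly on $w_k+t_kB$ we have $F(w)\ge F(\bar w)+\la x^*,x-\bar x\ra-o(t_k)$. Subtracting the assumed bound for $f(w_k)$ gives
\[
F(w)\ge F(w_k)+\la x^*,x-x_k\ra-\gamma_k^2t_k
\]
on this ball, for some $0<\gamma_k\to0$. Thus (i) holds with $r_k=\gamma_kt_k$.
\end{proof}

\section{Subdifferentials of the Value Function}

\subsection{The role of flatness}
We recall the two hypotheses of \cite{MY} that concern solutions. Let $S(\bar x;u)$ be the set of points of $S(\bar x)$ that are limits of $y_k\in S(x_k)$ along a $u$-sequence. \emph{Directional restricted inf-compactness} asks for $\varepsilon>0$ and a norm compact set $\Omega$ that meets $S(x)$ for all $x$ in a directional neighborhood with $V(x)<V(\bar x)+\varepsilon$.

\begin{definition}[cf.\ {\cite[Definition~3.14]{MY}}]
Problem \eqref{eq:problem} is \emph{flat} if, for every $u$-sequence, there are $\bar y\in S(\bar x;u)$, $v\in Y$ and, along a subsequence, $y_k\in\Gamma(x_k)$ such that
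\begin{equation}\label{eq:flat}
(y_k-\bar y)/t_k\to v,\qquad f(x_k,y_k)-V(x_k)=o(t_k).
\end{equation}
It is \emph{flat at} a given $\bar y\in S(\bar x)$ if \eqref{eq:flat} can always be achieved with this $\bar y$.
\end{definition}

\begin{example}\label{ex:counter}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and let it vanish only at $0$. Put
\[
b(s):=\int_0^{|s|}\omega(\tau)\sin^2(\log\tau)\,d\tau .
\]
Then $b$ is $C^1$ and strictly increasing on $[0,\infty)$, and $|b'(s)|\le\omega(|s|)$. For $\omega(s)=s$ the derivative $b'$ is Lipschitzian. On $[e^{-\pi}s,s]$ we have $\tau\omega(\tau)\ge e^{-2\pi}s\omega(s)$, and the integral of $\tau^{-1}\sin^2(\log\tau)$ over this interval is $\pi/2$. Hence
\begin{equation}\label{eq:b}
b(s)\ge c_0s\omega(s)\ge c_0\omega(1)s^2\quad\text{for }0\le s\le1,\qquad c_0:=\tfrac\pi2e^{-2\pi}.
\end{equation}
Take $\bar x=0$ and $u=1$ in the program
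\[
\min_{y\in\R^2}\ y_2\quad\text{s.t.}\quad P(x,y):=\big(x-y_1^3-y_2,\ b(y_1)-y_2\big)\in\R^2_- .
\]
For $x\ge0$, let $\theta=\theta(x)\ge0$ solve $b(\theta)+\theta^3=x$. If $y_1<\theta$, then $x-y_1^3>b(\theta)$. If $y_1>\theta$, then $b(y_1)>b(\theta)$. Therefore
\[
S(x)=\{(\theta,b(\theta))\},\qquad V(x)=b(\theta)=x-\theta^3,
\]
and $\theta^3=o(x)$ by \eqref{eq:b}.

All hypotheses of \cite[Theorem~3.18]{MY} hold. The data are $C^1$, the solutions stay in a compact set, and $S(0;1)=S(0)=\{0\}$. Increasing $y_2$ by $\max\{P_1,P_2,0\}$ restores feasibility, so \eqref{eq:EB} holds everywhere. Finally, the feasible points $(0,x_k)$ satisfy \eqref{eq:flat} along every $u$-sequence, with $\bar y=0$ and $v=(0,1)$.

For $x>0$ we have
\[
V'(x)=\frac{b'(\theta)}{b'(\theta)+3\theta^2}.
\]
This continuous function vanishes when $\sin(\log\theta)=0$. It tends to $1$ as $\theta\downarrow0$ through points with $\sin^2(\log\theta)=1$. Thus $\partial V(0;1)=[0,1]$.

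On the other hand, let $v\in\R^2$ be arbitrary and $x^*\in R^1(0;v)$. The vector $P'_H(0;(1,v))=(1-v_2,-v_2)$ must lie in $\R^2_-$. Its second component is then negative, so $z_2^*=0$. The multiplier equation gives $z_1^*+z_2^*=1$ and $x^*=z_1^*$. Consequently
\[
\partial V(0;1)=[0,1],\qquad\bigcup_{v\in\R^2}R^1(0;v)\subset\{1\},
\]
and \eqref{eq:MY} fails.
\end{example}

The proof in \cite{MY} applies a variational principle on a ball of radius $\sqrt{t_k\eta_k}$, where $\eta_k$ is the gap in \eqref{eq:flat}. However, the subgradient inequality for $V$ at $x_k$ may hold only on a much smaller ball. The example does not affect \cite[Theorem~3.11]{MY}, which uses exact solutions. The argument also becomes valid under a directional form of approximate convexity \cite{NLT}, and inf-compactness is then unnecessary.

\begin{proposition}
Suppose that \eqref{eq:problem} is flat and that the pairs $(\bar y,v)$ supplied by flatness are qualified. Suppose that for each $\varepsilon>0$ there is a directional neighborhood of $\bar x$ in the direction $u$ on which $V$ is finite and
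\[
V(x+\tau(x'-x))\le V(x)+\tau(V(x')-V(x))+\varepsilon\tau\|x'-x\|\qquad(0\le\tau\le1).
\]
Then \eqref{eq:MY} holds, and each of these pairs satisfies $v\in C(\bar y)$.
\end{proposition}

\begin{proof}
Let $x^*\in\partial^\lambda V(\bar x;u)$. Take $t_k,x_k,x_k^*,\lambda_k$ as in \eqref{eq:def} and $y_k$ as in \eqref{eq:flat}. Choose $0<r_k=o(t_k)$ such that the gap in \eqref{eq:flat} is $o(r_k)$. Every directional neighborhood eventually contains $x_k+r_kB$. Dividing the assumed inequality by $\tau$ and letting $\tau\downarrow0$, we obtain
\[
\lambda_kV(x)\ge\lambda_kV(x_k)+\la x_k^*,x-x_k\ra-o(r_k)
\]
uniformly on this ball. Since $F(x,y)\ge V(x)$, Proposition~\ref{prop:R}(i) applies. Finally, \eqref{eq:flat} implies \eqref{eq:crit}.
\end{proof}

\subsection{Estimates for Lipschitzian data}
Approximate solutions can be used without any assumption on $V$ if their accuracy is chosen after the subgradients; compare \cite{Thi} in the nondirectional setting.

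Fix a continuous seminorm $p$ on $W$ and a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(s)=o(s)$ as $s\downarrow0$. They enter only the last of the following properties.

\begin{definition}\label{def:A}
Consider these properties of a sequence $(t_k,w_k)$ and a point $\bar y$:
\begin{itemize}
\item[$(A_0)$] $y_k\to\bar y$;
\item[$(A_{1/2})$] $\|y_k-\bar y\|=O(\sqrt{t_k})$;
\item[$(A_1)$] $\|y_k-\bar y\|=O(t_k)$;
\item[$(A_\rho)$] $\{y_k\}$ is bounded, $p(w_k-\bar w)\to0$, and $\rho(p(w_k-\bar w))=o(t_k)$.
\end{itemize}
A set $\Sigma\subset S(\bar x)$ \emph{satisfies} one of them if the following holds. For every $u$-sequence with $V(x_k)\to V(\bar x)$ and all numbers $\eta_k>0$, there are $\bar y\in\Sigma$ and, along a subsequence, points $y_k\in\Gamma(x_k)$ with $f(x_k,y_k)\le V(x_k)+\eta_k$ that have the property.
\end{definition}

Directional restricted inf-compactness implies $(A_0)$ for $\Sigma=S(\bar x;u)\cap\Omega$. Indeed, take $y_k\in S(x_k)\cap\Omega$ and a convergent subsequence; its limit is feasible and has value $V(\bar x)$. Directional inner calmness \cite{BGO} of $S$ at $(\bar x,\bar y)$ implies $(A_1)$ for $\Sigma=\{\bar y\}$, and directional inner calmness* \cite{Ben} implies it for $\Sigma=S(\bar x;u)$. Property $(A_1)$ implies the other three.

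\begin{lemma}\label{lem:lift}
Let $\Sigma$ satisfy one of the properties in Definition~\ref{def:A}, and let $x^*\in\partial^\lambda V(\bar x;u)$. Then there are $\bar y\in\Sigma$, a $u$-sequence $(t_k,x_k)$, points $w_k=(x_k,y_k)\in G$ with that property, numbers $\lambda_k$ as in \eqref{eq:def}, and $w_k^*\in\lambda_k\hp F(w_k)$ such that
\begin{gather}
w_k^*\ws(x^*,0),\qquad\la w_k^*,w_k-\bar w\ra=t_k\la x^*,u\ra+o(t_k),\label{eq:lift1}\\
f(w_k)\to f(\bar w),\qquad\mu_k:=\frac{f(w_k)-f(\bar w)}{t_k}\to\mu\in[V'_-,V'_+].\label{eq:lift2}
\end{gather}
The limit $\mu$ may be infinite.
\end{lemma}

\begin{proof}
Take a $u$-sequence $(t_k,\hat x_k)$ and $x_k^*\in\lambda_k\hp_{\varepsilon_k}V(\hat x_k)$ as in \eqref{eq:def}, with $\varepsilon_k>0$. Choose $\delta_k\in(0,t_k^2]$ such that
\[
\rho(s+p(h))\le\rho(s)+t_k^2\qquad\text{whenever }0\le s\le1,\ \|h\|\le\delta_k .
\]
Next choose $r_k\in(0,\delta_k/2)$ such that $(\|x_k^*\|+2\varepsilon_k+\delta_k)r_k\le\lambda_k\delta_k/2$ and
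\[
\lambda_kV(x)+2\varepsilon_k\|x-\hat x_k\|\ge\lambda_kV(\hat x_k)+\la x_k^*,x-\hat x_k\ra\qquad\text{on }\hat x_k+r_kB .
\]
Now use Definition~\ref{def:A} with $\eta_k:=\delta_kr_k/4$ to obtain $\bar y\in\Sigma$ and points $\hat w_k=(\hat x_k,\hat y_k)$.

The function $w\mapsto\lambda_kF(w)+2\varepsilon_k\|x-\hat x_k\|$ satisfies the hypothesis of Lemma~\ref{lem:ekeland} at $\hat w_k$, with $e^*=(x_k^*,0)$, $r=r_k$ and $\varepsilon=\delta_k/4$. Apply that lemma, and then the fuzzy sum rule with tolerance $\lambda_k\delta_k/4$. We obtain $w_k\in G$ and $w_k^*\in\lambda_k\hp F(w_k)$ with
\begin{gather*}
\|w_k-\hat w_k\|\le\delta_k,\qquad|f(w_k)-V(\hat x_k)|\le\delta_k,\\
w_k^*\in\big((x_k^*+2\varepsilon_kB)\times\{0\}\big)+\delta_kB .
\end{gather*}
By the choice of $\delta_k$, the points $w_k$ inherit the property of $\hat w_k$. The sequence $\{y_k\}$ is bounded and the $Y^*$-component of $w_k^*$ has norm at most $t_k^2$, so \eqref{eq:lift1} holds. Since $f(\bar w)=V(\bar x)$, a further subsequence satisfies \eqref{eq:lift2}.
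\end{proof}

\begin{theorem}\label{thm:general}
Let $\Sigma\subset S(\bar x)$ satisfy $(A_0)$. Suppose that the constraint is subregular for the type $(\alpha,v)$ whenever $\bar y\in\Sigma$ and $(\alpha,v,d)\in\mathcal C(\bar y)$. Then, for every $\lambda\in\{0,1\}$ and $x^*\in\partial^\lambda V(\bar x;u)$, there are
\[
\bar y\in\Sigma,\qquad(\alpha,v,d)\in\mathcal C(\bar y),\qquad z^*\in N_\sigma(\bar z;\Lambda;d)
\]
such that
\begin{equation}\label{eq:general}
(x^*,0)\in\lambda\,\partial f(\bar w;u|\alpha,v)+D^*P(\bar w;u|\alpha,v)(z^*).
\end{equation}
If $P$ is weak* strictly Lipschitzian at $\bar w$, the last term can be replaced by $\partial\la z^*,P\ra(\bar w;u|\alpha,v)$. If $\Sigma$ satisfies $(A_1)$, only triples with $\alpha>0$ are needed in the hypothesis and in the conclusion.
\end{theorem}

\begin{proof}
Take the sequences of Lemma~\ref{lem:lift}, and define $s_k$ by \eqref{eq:type}. The sequences $t_k/s_k$, $(y_k-\bar y)/s_k$ and $(P(w_k)-\bar z)/s_k$ are bounded. Along a subsequence they have limits $\alpha$, $v\in Y^{**}$ and $d\in Z^{**}$. By \eqref{eq:lift2}, $(\alpha,v,d)\in\mathcal C(\bar y)$. Under $(A_1)$ we have $\alpha>0$.

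There is $\kappa$ such that \eqref{eq:EB} holds on $w_k+t_k^2B$ for all large $k$. Otherwise there would be indices $k_1<k_2<\cdots$ and points of $w_{k_j}+t_{k_j}^2B$ that violate \eqref{eq:EB} with $\kappa=j$. These points would form an approach of type $(\alpha,v)$, contrary to the hypothesis.

Lemma~\ref{lem:mult} now gives $(x^*,0)=\lambda a^*+b^*$. Both $(t_k,w_k')$ and $(t_k,w_k'')$ are approaches of type $(\alpha,v)$. Also $(z_k-\bar z)/s_k\rightharpoonup d$, because $t_k^2=o(s_k)$. Hence $a^*$, $b^*$ and $z^*$ belong to the required sets. The scalarized form follows from the last assertion of Lemma~\ref{lem:mult}.
\end{proof}

\begin{remark}
Let the spaces be finite-dimensional, so that $N_\sigma=N$, and let $(\alpha,v,d)\in\mathcal C(\bar y)$. If $\alpha>0$, then $v/\alpha\in C(\bar y)$ and
\[
\partial\varphi(\bar w;u|\alpha,v)=\partial\varphi(\bar w;(u,v/\alpha)).
\]
If $\alpha=0$, then $\|v\|=1$ and
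\[
\partial\varphi(\bar w;u|0,v)\subset\partial\varphi(\bar w;(0,v)).
\]
In the latter case, if $V'_\pm$ are finite, the defining approach has $f(w_k)-f(\bar w)=o(s_k)$, so $v$ is critical for the zero parameter direction. These are the two kinds of terms in the estimates of \cite[Theorems~3.1 and~3.2]{BY}. The last inclusion can make \eqref{eq:general} strictly sharper.
\end{remark}

\begin{example}\label{ex:sharper}
Minimize $f(x,y)=|x|+(y^3-x)^2$ over $y\in\R$, with $\bar x=0$ and $u=1$. Then $V(x)=|x|$, and $S(x)=\{x^{1/3}\}$ is not inner calm. The horizon directions $(0,\pm1)$ are critical, and $\partial f(0;(0,\pm1))=[-1,1]\times\{0\}$. The estimate of \cite{BY} is therefore $[-1,1]$. Every approach has $x_k>0$ for large $k$, so \eqref{eq:general} gives the exact set $\{1\}$.
\end{example}

\begin{example}\label{ex:types}
No type that is realized by an approach can be left out of Theorem~\ref{thm:general}. Let $X=\R$, $u=1$ and $\bar w=0$. Let the points $w_k=(t_k,y_k)$, with $t_k$ strictly decreasing, form an approach of type $(\alpha,v)$. Take $Z=W$, $P=\mathrm{Id}$, $f=0$ and $\Lambda=\{0\}\cup\{w_k\mid k\in\mathbb N\}$.

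Restricted inf-compactness and subregularity hold, and $\partial V(0;1)=\R$. Every approach in $G$ has type $(\alpha,v)$, so the estimate would be empty without this type.

For $Y=\ell^2$ and $y_k=t_ke_k$, with $\{e_k\}$ orthonormal, even $(A_1)$ holds. Yet $N(0;\Lambda;h)=\emptyset$ for every $h\ne0$. Thus the finite-dimensional estimate, with its horizon term, does not carry over verbatim to Hilbert spaces.
\end{example}

\subsection{Subsmooth problems and an exact formula}
We now return to norm directions. The following condition is a quantitative variant of subsmoothness \cite{ADT}.

\begin{definition}
The function $F$ is \emph{$(p,\rho)$-subsmooth} at $\bar w$ if there are $c,r>0$ such that
\begin{equation}\label{eq:ss}
f(w')\ge f(w)+\la w^*,w'-w\ra-c(1+\|w^*\|)\rho(s)
\end{equation}
whenever $w,w'\in G$, $w^*\in\hp F(w)$ and $s:=\max\{p(w-\bar w),p(w'-\bar w)\}\le r$.
\end{definition}

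A convex $F$ has this property with $p=0$, and $(A_\rho)$ then asks only for boundedness. Another instance is $f=g\circ K$ with $G$ convex, $K$ bounded and linear, and $\nabla g$ Lipschitzian. Here $w^*-\nabla f(w)$ is normal to $G$, so \eqref{eq:ss} holds with $p(w)=\|Kw\|$ and $\rho(s)=s^2$. When $K$ maps controls to states, $(A_\rho)$ imposes a rate on the states and no convergence on the controls. Smooth conic programs are treated in Corollary~\ref{cor:smooth}.

\begin{lemma}\label{lem:limit}
Let $F$ be $(p,\rho)$-subsmooth at $\bar w$. Suppose that $w_k\in G$, $p(w_k-\bar w)\to0$ and $f(w_k)\to f(\bar w)$. Suppose also that $(0,1]\ni\lambda_k\to\lambda$, $\lambda_k\hp F(w_k)\ni w_k^*\ws w^*$ and $\la w_k^*,w_k-\bar w\ra\to0$. Then there is $c'$ such that
\begin{equation}\label{eq:limit}
\lambda(f(w)-f(\bar w))\ge\la w^*,w-\bar w\ra-c'\rho(p(w-\bar w))
\end{equation}
for all $w\in G$ with $p(w-\bar w)\le r$. In particular, $w^*\in\hp(\lambda f+\iota_G)(\bar w)$.
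\end{lemma}

\begin{proof}
Write \eqref{eq:ss} for the points $w_k,w$ and the subgradient $w_k^*/\lambda_k$. Multiply by $\lambda_k$ and let $k\to\infty$. This gives \eqref{eq:limit} with $c'=c(1+\sup_k\|w_k^*\|)$. The last assertion follows from $\rho(p(h))=o(\|h\|)$.
\end{proof}

We need three facts about the lower semicontinuous function $F$ \cite[Theorems~2.34, 2.38 and~3.57]{Mor}. Let $T_C$ be the Clarke tangent cone to $\epi F$ at $(\bar w,F(\bar w))$.
\begin{itemize}
\item[(F1)] For $\nu\in\{0,1\}$, every element of $\partial^\nu F(\bar w)$ is a weak* limit of elements of $\nu_j\hp F(w_j)$, where $G\ni w_j\to\bar w$ and $(0,1]\ni\nu_j\to\nu$.
\item[(F2)] $(h,\mu)\in T_C$ if $\la w^*,h\ra\le\nu\mu$ for all $\nu\in\{0,1\}$ and $w^*\in\partial^\nu F(\bar w)$.
\item[(F3)] The Clarke subdifferential $\partial_CF(\bar w):=\{w^*\mid(w^*,-1)\in T_C^\circ\}$ is the weak* closed convex hull of $\partial F(\bar w)+\partial^\infty F(\bar w)$.
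\end{itemize}

\begin{theorem}\label{thm:subsmooth}
Let $\Sigma\subset S(\bar x)$ satisfy $(A_\rho)$, and let $F$ be $(p,\rho)$-subsmooth at $(\bar x,\bar y)$ for each $\bar y\in\Sigma$.
\begin{itemize}
\item[\rm(i)] The inclusion
\[
\partial^\lambda V(\bar x;u)\subset\bigcup_{\bar y\in\Sigma}M^\lambda(\bar y;u)
\]
holds for $\lambda=1$. It holds for $\lambda=0$ if $V'_->-\infty$.
\item[\rm(ii)] Let all pairs $(\bar y,v)$ with $\bar y\in\Sigma$ and $v\in C(\bar y)$ be qualified. Suppose that either {\rm(a)} $Y$ is reflexive and $\Sigma$ satisfies $(A_1)$, or {\rm(b)} the problem is flat at each $\bar y\in\Sigma$. Then
\begin{equation}\label{eq:critical}
\partial^\lambda V(\bar x;u)\subset\bigcup_{\bar y\in\Sigma}\ \bigcup_{v\in C(\bar y)}R^\lambda(\bar y;v),\qquad\lambda\in\{0,1\}.
\end{equation}
\item[\rm(iii)] Let $\bar y\in\Sigma$, and let $V$ be lower semicontinuous on a directional neighborhood $\mathcal V$ of $\bar x$ in the direction $u$. Suppose that $S$ has a bounded selection $y(\cdot)$ on $\{x\in\mathcal V\mid V(x)<\infty\}$, with $y(\bar x)=\bar y$, such that $\pi(x):=p((x,y(x))-\bar w)$ satisfies
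\begin{equation}\label{eq:rate}
\pi(x)\to0,\qquad\rho(\pi(x))=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x .
\end{equation}
Then $\partial V(\bar x;u)=M^1(\bar y;u)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x^*\in\partial^\lambda V(\bar x;u)$, and take the sequences of Lemma~\ref{lem:lift}. By Lemma~\ref{lem:limit}, inequality \eqref{eq:limit} holds with $w^*=(x^*,0)$, and $x^*\in M^\lambda(\bar y)$. Use \eqref{eq:ss} with $(w,w')=(w_k,\bar w)$, and \eqref{eq:limit} with $w=w_k$. In view of \eqref{eq:lift1} and $(A_\rho)$, they give
\begin{equation}\label{eq:two}
\lambda_k\mu_k\le\la x^*,u\ra+o(1),\qquad\lambda\mu_k\ge\la x^*,u\ra-o(1).
\end{equation}
If $\lambda=1$, then $\mu=\la x^*,u\ra$. For $\xi\in M^1(\bar y)$, inequality \eqref{eq:ss} with $(w,w')=(\bar w,w_k)$ gives $\mu\ge\la\xi,u\ra$. Hence $x^*\in M^1(\bar y;u)$.

If $\lambda=0$ and $\mu>-\infty$, then $\liminf_k\lambda_k\mu_k\ge0$, and \eqref{eq:two} yields $\la x^*,u\ra=0$. Since $\mu\ge V'_-$, this proves (i).

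\smallskip
(ii) Keep these sequences, chosen with property $(A_1)$ in case (a). In that case $\mu$ is finite because $f$ is locally Lipschitzian. In case (b), \eqref{eq:flat} shows that $V'_\pm$ are finite, so $\mu$ is again finite. The proof of (i) therefore gives
\[
x^*\in M^\lambda(\bar y),\qquad\la x^*,u\ra=\lambda\mu .
\]
It suffices to find $v\in Y$ and, along a subsequence, $\tilde w_k\in G$ with
\begin{equation}\label{eq:recovery}
\frac{\tilde w_k-\bar w}{t_k}\to(u,v),\qquad f(\tilde w_k)\le f(\bar w)+t_k\mu+o(t_k).
\end{equation}
Indeed, $\mu\le V'_+$ then gives $v\in C(\bar y)$, and Proposition~\ref{prop:R}(ii) gives $x^*\in R^\lambda(\bar y;v)$.

In case (b), apply \eqref{eq:flat} to $(t_k,x_k)$ and use $V(x_k)\le f(w_k)$.

In case (a), pass to a subsequence along which $(y_k-\bar y)/t_k$ converges weakly to some $v\in Y$, and put $h:=(u,v)$. Let $\nu\in\{0,1\}$ and $w^*\in\partial^\nu F(\bar w)$. By (F1) and Lemma~\ref{lem:limit}, inequality \eqref{eq:limit} holds for $w^*$ with $\nu$ in place of $\lambda$. Insert $w=w_k$, divide by $t_k$ and pass to the limit to get $\la w^*,h\ra\le\nu\mu$. By (F2), $(h,\mu)\in T_C$. Hence there are $(h_k,\mu_k')\to(h,\mu)$ in norm with
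\[
F(\bar w+t_kh_k)\le F(\bar w)+t_k\mu_k' .
\]
The points $\tilde w_k:=\bar w+t_kh_k$ satisfy \eqref{eq:recovery}.

\smallskip
(iii) By \eqref{eq:rate}, the set $\{\bar y\}$ satisfies $(A_\rho)$. Thus (i) gives $\partial V(\bar x;u)\subset M^1(\bar y;u)$.

For the converse, we first show that $\partial_CF(\bar w)=\hp F(\bar w)$. By (F1) and Lemma~\ref{lem:limit},
\[
\partial F(\bar w)+\partial^\infty F(\bar w)\subset\hp F(\bar w)+\hat N(\bar w;G)\subset\hp F(\bar w).
\]
By \eqref{eq:ss}, a functional $w^*$ with $\|w^*\|\le n$ belongs to $\hp F(\bar w)$ exactly when it satisfies \eqref{eq:limit} with $\lambda=1$ and $c'=c(1+n)$. The convex set $\hp F(\bar w)$ thus meets each ball $nB$ in a weak* closed set. It is weak* closed by the Krein--\v Smulian theorem, and (F3) gives the asserted equality.

Let $\xi\in M^1(\bar y;u)$, and let $Q$ be the projection of the convex cone $T_C$ onto $X\times\R$. We claim that $(u,\la\xi,u\ra)\in\operatorname{cl}Q$. Otherwise, separation gives $(x^*,0,-\nu)\in T_C^\circ$ with $\la x^*,u\ra>\nu\la\xi,u\ra$. Here $\nu\ge0$, since $(0,0,1)\in T_C$. Adding $(\xi,0,-1)\in T_C^\circ$, we find
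\[
\Big(\frac{x^*+\xi}{1+\nu},\,0\Big)\in\partial_CF(\bar w)=\hp F(\bar w).
\]
This contradicts the maximality of $\la\xi,u\ra$ and proves the claim.

The cone $Q$ lies in the contingent cone to $\epi V$ at $(\bar x,V(\bar x))$, which is closed. Hence some $u$-sequence satisfies
\[
V(x_k)\le V(\bar x)+t_k\la\xi,u\ra+o(t_k).
\]
On the other hand, \eqref{eq:ss} for the points $\bar w$ and $(x,y(x))$, together with \eqref{eq:rate}, gives
\[
V(x)\ge V(\bar x)+\la\xi,x-\bar x\ra-o(\|x-\bar x\|)\qquad\text{on }\mathcal V .
\]
In particular, $V(x_k)\to V(\bar x)$. There is $\beta>0$ with $x_k+\beta t_kB\subset\mathcal V$ for all large $k$. On this ball the last two inequalities give
\[
V(x)\ge V(x_k)+\la\xi,x-x_k\ra-\gamma_k^2t_k
\]
for some $0<\gamma_k\to0$. Apply Lemma~\ref{lem:ekeland} with $r=\gamma_kt_k$ and $\varepsilon=\gamma_k$. It yields $x_k'=x_k+o(t_k)$ with $V(x_k')\to V(\bar x)$ and $\dist(\xi,\hp V(x_k'))\to0$. Therefore $\xi\in\partial V(\bar x;u)$.
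\end{proof}

For smooth data the exact formula can be written with Lagrange multipliers. Put
\begin{gather*}
L^\lambda(w,z^*):=\lambda f(w)+\la z^*,P(w)\ra,\\
\mathcal K^\lambda(\bar y):=\{z^*\in N(\bar z;\Lambda)\mid\nabla_yL^\lambda(\bar w,z^*)=0\}.
\end{gather*}

\begin{corollary}\label{cor:smooth}
Let $\bar y\in S(\bar x)$, let $\Lambda$ be convex, and let the constraint be subregular at $\bar w$. Let $f$ and $P$ be $C^1$ near $\bar w$, with
\[
\|\nabla f(w)-\nabla f(\bar w)\|+\|\nabla P(w)-\nabla P(\bar w)\|=O(\omega(\|w-\bar w\|)),
\]
where $\omega$ is continuous and nondecreasing and $\omega(0)=0$. Then $F$ is $(p,\rho)$-subsmooth at $\bar w$ for $p=\|\cdot\|$ and $\rho(s)=s\omega(s)$, and
\[
M^\lambda(\bar y)=\{\nabla_xL^\lambda(\bar w,z^*)\mid z^*\in\mathcal K^\lambda(\bar y)\}.
\]
If $V$ and $S$ satisfy the assumptions in Theorem~\ref{thm:subsmooth}{\rm(iii)}, then
\begin{equation}\label{eq:exact}
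\partial V(\bar x;u)=\Big\{\nabla_xL^1(\bar w,z^*)\ \Big|\ z^*\in\operatorname*{argmax}_{\zeta^*\in\mathcal K^1(\bar y)}\la\nabla_xL^1(\bar w,\zeta^*),u\ra\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Let $w\in G$ be near $\bar w$ and $w^*\in\hp F(w)$. Lemma~\ref{lem:mult}, applied to constant sequences, gives
\begin{equation}\label{eq:KKT}
w^*=\nabla_wL^1(w,z^*),\qquad z^*\in N(P(w);\Lambda),\qquad\|z^*\|\le c_1(1+\|w^*\|),
\end{equation}
with $c_1$ independent of $w$ and $w^*$. For $w'\in G$ we have $\la z^*,P(w')-P(w)\ra\le0$. If $w,w'\in\bar w+sB$ and $s$ is small, the mean value inequality therefore gives
\begin{align*}
f(w')-f(w)&\ge L^1(w',z^*)-L^1(w,z^*)\\
&\ge\la w^*,w'-w\ra-c_2(1+\|z^*\|)s\omega(s).
\end{align*}
This proves \eqref{eq:ss}. At $w=\bar w$, the same inequality shows that $\nabla_wL^1(\bar w,z^*)\in\hp F(\bar w)$ for every $z^*\in N(\bar z;\Lambda)$. Together with \eqref{eq:KKT}, this proves the formula for $M^1(\bar y)$. Taking $f=0$ gives the formula for $M^0(\bar y)$. Finally, \eqref{eq:exact} is Theorem~\ref{thm:subsmooth}(iii) with $\Sigma=\{\bar y\}$.
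\end{proof}

\begin{remark}[Sharpness of the rate]\label{rem:sharp}
For $C^1$ data, \eqref{eq:rate} holds if $\|y(x)-\bar y\|=O(\|x-\bar x\|)$. If the derivatives are H\"older continuous with exponent $\gamma\in(0,1]$, it holds as soon as
\[
\|y(x)-\bar y\|=o\big(\|x-\bar x\|^{1/(1+\gamma)}\big).
\]
For every modulus $\omega$ allowed in Example~\ref{ex:counter}, the symbol $o$ in $(A_\rho)$ and \eqref{eq:rate} cannot be replaced by $O$. Indeed, that example satisfies the assumptions on the data in Corollary~\ref{cor:smooth}, and $\pi(x)\le2\theta(x)$ for small $x\ge0$. By \eqref{eq:b},
\[
\rho(\pi(x))\le4\theta\omega(\theta)\le4x/c_0 .
\]
But $M^1(0;1)=\{1\}$, whereas $\partial V(0;1)=[0,1]$. With $O$ in place of $o$, parts (i), (ii)(b) and (iii) of Theorem~\ref{thm:subsmooth} would all fail.
\end{remark}

\subsection{The borderline rate for twice differentiable programs}
By Remark~\ref{rem:sharp}, property $(A_{1/2})$ is insufficient for data with Lipschitzian gradients. Yet this is the rate that quadratic growth and the Mangasarian--Fromovitz condition provide for nonlinear programs; see \cite[Chapter~4]{BS} and \cite{GK}. For $C^2$ data it does give an estimate without a horizon term.

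\begin{theorem}\label{thm:C2}
Let $\Lambda\subset Z=\R^m$ be a convex polyhedron, and let $\Sigma\subset S(\bar x)$ satisfy $(A_{1/2})$. For each $\bar y\in\Sigma$, let $f$ and $P$ be $C^2$ near $\bar w$, and let the constraint be subregular at $\bar w$. Then
\[
\partial V(\bar x;u)\subset\bigcup_{\bar y\in\Sigma}\{x^*\in M^1(\bar y)\mid V'_-\le\la x^*,u\ra\le V'_+\}.
\]
If the problem is also flat at each $\bar y\in\Sigma$, then \eqref{eq:critical} holds.
\end{theorem}

\begin{proof}
Let $x^*\in\partial^\lambda V(\bar x;u)$, and take the sequences of Lemma~\ref{lem:lift}. We consider $\lambda=0$ only in the flat case, where $\mu$ is finite. Put $\Delta_k:=w_k-\bar w$, so that $\|\Delta_k\|^2=O(t_k)$.

Applying \eqref{eq:KKT} to $w_k^*/\lambda_k$, we get $w_k^*=\nabla_wL^{\lambda_k}(w_k,z_k^*)$ with a bounded sequence $z_k^*\in N(P(w_k);\Lambda)$. A polyhedron has finitely many normal cones. Along a subsequence, therefore, $N(P(w_k);\Lambda)$ is a fixed cone $N_0$, and $z_k^*\to z^*\in N_0$. Every element of $N_0$ is normal to $\Lambda$ both at $P(w_k)$ and at the limit $\bar z$. It is thus orthogonal to $P(w_k)-\bar z$.

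Put $L:=L^\lambda(\cdot,z^*)$. Then $\nabla L(\bar w)=(x^*,0)$, so $x^*\in M^\lambda(\bar y)$ and
\[
\nabla L(\bar w)\Delta_k=t_k\la x^*,u\ra+o(t_k).
\]
Taylor's formula gives $\nabla P(w_k)\Delta_k=P(w_k)-\bar z+O(t_k)$ and $\nabla f(w_k)\Delta_k=t_k\mu_k+O(t_k)$. By the orthogonality above and \eqref{eq:lift1},
\begin{align*}
\nabla L(w_k)\Delta_k&=\la w_k^*,\Delta_k\ra+(\lambda-\lambda_k)\nabla f(w_k)\Delta_k+\la z^*-z_k^*,\nabla P(w_k)\Delta_k\ra\\
&=t_k\la x^*,u\ra+o(t_k).
\end{align*}
Since $L$ is $C^2$, the trapezoidal rule has error $o(\|\Delta_k\|^2)$. Hence
\begin{align*}
\lambda t_k\mu_k=L(w_k)-L(\bar w)&=\tfrac12\big(\nabla L(\bar w)+\nabla L(w_k)\big)\Delta_k+o(t_k)\\
&=t_k\la x^*,u\ra+o(t_k).
\end{align*}
Thus $\la x^*,u\ra=\lambda\mu$, and the first assertion follows from \eqref{eq:lift2}.

In the flat case, \eqref{eq:flat} and $V(x_k)\le f(w_k)$ give \eqref{eq:recovery}. Every pair $(\bar y,v)$ is qualified here, so Proposition~\ref{prop:R}(ii) yields \eqref{eq:critical}.
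\end{proof}

\begin{example}
Minimize $y_2$ subject to $x-y_1^2\le y_2$ and $y_1^2\le y_2$, with $\bar x=0$ and $u=1$. For $x\ge0$ we have $V(x)=x/2$ and $S(x)=\{(\pm\sqrt{x/2},x/2)\}$. Moreover $M^1(0)=[0,1]$. The derivatives of $f$ and $P$ vanish in the horizon direction $(0,(1,0))$, so the estimate of \cite{BY} is all of $[0,1]$. The problem is not flat, since feasible points with $y_1=O(x)$ have $y_2\ge x-O(x^2)$. Theorem~\ref{thm:C2} gives the exact set $\{1/2\}$.
\end{example}

We close by relating the last two theorems to earlier work. The maximization in \eqref{eq:exact} is the dual of the linearized problem. Its role in formulas for directional derivatives of $V$ and for limits of multipliers along a path is classical, as is the significance of the rate $o(\sqrt t)$; see \cite{GJ} and \cite[Chapter~4]{BS}. Exact formulas for nondirectional subdifferentials under a calm selection of $S$ appear in \cite{MNY,HLM}. Theorem~\ref{thm:subsmooth} identifies the whole directional limiting subdifferential, allows nonsmooth data and noncalm selections, and has a sharp rate. Compared with \cite[Theorem~3.11]{MY}, its part (ii)(a) replaces norm convergence of the difference quotients by boundedness, and Example~\ref{ex:types} shows that this is impossible for general Lipschitzian problems with closed $\Lambda$. Theorem~\ref{thm:C2} replaces the horizon term of \cite{BY} by a condition on $\la x^*,u\ra$ in a setting where the solutions need only be H\"older stable.

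\end{document}
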